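# Universal Lagrange Multipliers and the Cost of Converse Duality in Vector Optimization of Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

This paper studies the Lagrange dual of a convexlike set-valued Pareto problem with $k$ objectives, $m$ equality constraints, a compact image, and a Slater condition. For normalized data, a single matrix that solves the dual of every such problem exists if and only if $k>m$, and all these universal multipliers are determined. Every dual solution shares a value with a weak efficient primal solution. However, for fixed $k\ge2$ and $m$, finding a feasible value that is $\varepsilon$-minimal for the Lagrangian of a given dual solution takes $\Theta(\varepsilon^{-(k-1)/2})$ scalar optimizations in the worst case. For a fixed universal multiplier with $m\ge2$, it takes $\Theta(\varepsilon^{-(m-1)/2})$. For linear problems with three objectives and two dualized constraints, the exact task is PPAD-hard.

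## 1. INTRODUCTION

In scalar convex programming, an optimal multiplier depends on the problem, and it forms a saddle point with every optimal solution. In vector optimization the multiplier is a linear operator, and in general it fits only some of the efficient solutions. One may therefore ask how much a dual solution says about the problem, and how hard it is to find a primal solution that fits it.

Tanino and Sawaragi [15] developed Lagrange duality with matrix multipliers, and Corley [5] treated set-valued maps. Li and Chen [12] admitted equality constraints and a convexlike assumption. Their multiplier and strong duality theorems produce a rank one operator from a given weak minimizer. Their converse duality theorem [12, Theorem 8] returns from the dual to the primal problem, provided that a minimizer of the Lagrangian satisfying further conditions is already at hand. Converse duality theorems for linear problems and for scalarized duals were obtained by Isermann [10], Jahn [11], and Boţ, Grad, and Wanka [2]. Gourion and Luc [7] studied saddle points in the linear case. On the quantitative side, Ararat, Ulus, and Umer [1] showed that $O(\varepsilon^{-(k-1)/2})$ iterations suffice to approximate the whole efficient frontier of a bounded convex problem with $k$ objectives.

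However, we know of no earlier result on multipliers prescribed independently of a vector problem, and of no lower bound for converse duality. Our purpose is to determine how far the theorems of [12] can be improved in these two directions. We consider finite dimensional, equality constrained, convexlike Pareto problems with a compact image and a Slater condition.

Section 3 removes the side conditions from the converse duality theorem in this setting. Section 4 shows that a matrix solves the dual of *every* normalized problem exactly when the convex hull of its rows contains the unit ball.

Sections 5 and 6 contain the main results. If the multiplier may be chosen freely, one scalar optimization yields a matching pair of primal and dual solutions. If the dual solution is given, matching it to accuracy $\varepsilon$ on normalized problems costs $\Theta(\varepsilon^{-(k-1)/2})$ scalar optimizations, which is enough to approximate the whole frontier. For a fixed universal multiplier with $m\ge2$ the cost is $\Theta(\varepsilon^{-(m-1)/2})$. Both lower bounds hold for randomized algorithms, even when the efficient frontier is known in advance. We also prove that the exact task is PPAD-hard for linear problems and one fixed $3\times2$ multiplier. The last two lower bounds are reductions from theorems of Chen and Teng [4] and Mehta [13] on Brouwer fixed points.

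## 2. NOTATIONS AND PRELIMINARIES

Let $k,m\ge1$, $C=\mathbb R^k_+$, $e=(1,\dots,1)\in\mathbb R^k$, and $\Delta=\{\varphi\in C:\varphi\cdot e=1\}$. The Euclidean norm is $|\cdot|$, and $t^+=\max\{t,0\}$. The closed unit ball of $\mathbb R^m$ is $B$, and its coordinate vectors are $e_1,\dots,e_m$. For $E\subset\mathbb R^k$, put
$$\operatorname{WMin}E=\{y\in E:E\cap(y-\operatorname{int}C)=\emptyset\},\qquad \operatorname{WMax}E=-\operatorname{WMin}(-E).$$

Let $X$ be a nonempty set, and let $F:X\to2^{\mathbb R^k}$ and $H:X\to2^{\mathbb R^m}$ have nonempty values. The primal problem is
$$C\text{-min}\ F(x)\quad\text{s.t.}\quad 0\in H(x),\ x\in X.\tag{VP}$$
Its feasible set is $S$, and its *image* is $A=\bigcup_{x\in X}F(x)\times H(x)$. Thus $F(S)=\{y:(y,0)\in A\}$.

For a $k\times m$ matrix $M$, the Lagrangian is $L(x,M)=F(x)+M[H(x)]$. We have
$$L(X,M)=\{y+Mw:(y,w)\in A\}\supset F(S).\tag{1}$$
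With $\Phi(M)=\operatorname{WMin}L(X,M)$, the dual problem of [12] is
$$C\text{-max}\ \Phi(M)\quad\text{s.t.}\quad M\in\mathbb R^{k\times m}.\tag{VD}$$
We call $M$ a *dual solution* if it is a weak efficient solution of (VD), that is, if $\Phi(M)$ meets $\operatorname{WMax}\bigcup_{M'}\Phi(M')$. Note that $M^T\Delta$ is the convex hull of the rows of $M$.

**DEFINITION 1.** A *partner* of $M$ is a point of $F(S)\cap\Phi(M)$. For $\varepsilon\ge0$, an *$\varepsilon$-partner* of $M$ is a point $v\in F(S)+C$ such that
$$L(X,M)\cap(v-\varepsilon e-\operatorname{int}C)=\emptyset.$$

By (1), a partner belongs to $\operatorname{WMin}F(S)$. Its existence is the conclusion of [12, Theorem 8]. For single-valued $F$ and $H$, the pair $(\bar x,M)$ is a weak saddle point of $L$ exactly when $\bar x\in S$ and $F(\bar x)$ is a partner of $M$ [12, Proposition 5].

## 3. ASSUMPTIONS AND A CONVERSE DUALITY THEOREM

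Fix $\rho\ge2$. We use the following assumptions.

(P1) *Convexity and Compactness.* The set $A$ is compact, and $A+C\times\{0\}$ is convex.

(P2) *Slater Condition.* $0\in\operatorname{int}H(X)$.

(P3) *Normalization.* $F(X)\subset[0,1]^k$ and $B\subset H(X)\subset\rho B$.

The class of problems satisfying (P1)–(P3) is denoted by $\mathcal P$.

*Remark 1.* For compact $A$, the convexity in (P1) is equivalent to assumption (A1) of [12]. Condition (P2) is the equality part of the qualification (CQ3) there. A problem satisfying (P1) and (P2) satisfies (P3), for some $\rho$, after $F$ is translated and $F,H$ are rescaled.

For $\varphi\in\Delta$ and $\xi\in\mathbb R^m$, define
$$p(\varphi)=\min_{y\in F(S)}\varphi\cdot y,\qquad d(\varphi,\xi)=\min_{(y,w)\in A}(\varphi\cdot y+\xi\cdot w),$$
$$\Xi(\varphi)=\{\xi:d(\varphi,\xi)=p(\varphi)\}.$$
Under (P1) and (P2), the functions $p$ and $d$ are continuous and concave, and $d(\varphi,\xi)\le p(\varphi)$.

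**PROPOSITION 1.** *Assume* (P1) *and* (P2).

(i) *The map $\Xi$ has a closed graph and nonempty convex values, all contained in one ball. Moreover, $d(\varphi,\xi)\to-\infty$ as $|\xi|\to\infty$. Under* (P3),
$$d(\varphi,\xi)\le1-|\xi|\quad\text{and}\quad\Xi(\varphi)\subset B.\tag{2}$$

(ii) *A point $v\in F(S)+C$ is an $\varepsilon$-partner of $M$ if and only if*
$$\varphi\cdot v\le d(\varphi,M^T\varphi)+\varepsilon\quad\text{for some }\varphi\in\Delta.\tag{3}$$

*Proof.* (i) The function $w\mapsto\inf\{\varphi\cdot y:(y,w)\in A\}$ is convex and is finite near $0$. Its subdifferential at $0$ is $-\Xi(\varphi)$, which is therefore nonempty and convex. The graph is closed because $p$ and $d$ are continuous.

Choose $a>0$ and $b$ with $aB\subset H(X)$ and $F(X)\subset be-C$. For $\xi\ne0$, taking $w=-a\xi/|\xi|$ gives $d(\varphi,\xi)\le b-a|\xi|$, and this also holds for $\xi=0$. Since $p$ is bounded, the sets $\Xi(\varphi)$ are uniformly bounded. Under (P3) we may take $a=b=1$, and $p\ge0$.

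(ii) The set $L(X,M)+C$ is convex by (P1), and the minimum of $\varphi\in\Delta$ on it is $d(\varphi,M^T\varphi)$. Apply the separation theorem to this set and $v-\varepsilon e-\operatorname{int}C$. ∎

The proof of the next theorem uses a rank one correction of the kind familiar from linear vector duality [10, 11].

**THEOREM 1 (Converse Duality).** *Under* (P1) *and* (P2), *the following are equivalent:*

(i) *$M$ is a dual solution;*

(ii) *$M$ has a partner;*

(iii) *$M^T\varphi\in\Xi(\varphi)$ for some $\varphi\in\Delta$.*

*Proof.* If $\bar y$ is a partner, (3) gives $p(\varphi)\le\varphi\cdot\bar y\le d(\varphi,M^T\varphi)$ for some $\varphi$, so (iii) holds. Under (iii), a point of $F(S)$ attaining $p(\varphi)$ minimizes $\varphi$ on $L(X,M)$, so (ii) holds. A partner $\bar y$ lies in every $L(X,M')$. Hence no $\Phi(M')$ meets $\bar y+\operatorname{int}C$, and (ii) implies (i).

Now assume (i), and take $v\in\Phi(M)\cap\operatorname{WMax}\bigcup_{M'}\Phi(M')$. Suppose that $v$ lies outside the closed convex set $F(S)+C$. Then $\varphi\cdot v<p(\varphi)$ for some $\varphi\in\Delta$. By Proposition 1(i) and the intermediate value theorem, there is $\xi$ with
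$$\varphi\cdot v<d(\varphi,\xi)<p(\varphi).$$
Let $(y,w)\in A$ attain $d(\varphi,\xi)$. The second inequality forces $w\ne0$. Put
$$v'=v+\big(d(\varphi,\xi)-\varphi\cdot v\big)e,\qquad M'=e\xi^T+|w|^{-2}\big(v'-y-(\xi\cdot w)e\big)w^T.$$
Then $M'^T\varphi=\xi$, $y+M'w=v'$, and $\varphi\cdot v'=d(\varphi,\xi)$. Thus $v'\in\Phi(M')\cap(v+\operatorname{int}C)$, contrary to the choice of $v$.

Consequently $v\in\bar y+C$ for some $\bar y\in F(S)$. Since $\bar y\in L(X,M)$ and $\bar y-\operatorname{int}C\subset v-\operatorname{int}C$, the point $\bar y$ is a partner. ∎

## 4. UNIVERSAL LAGRANGE MULTIPLIERS

**DEFINITION 2.** A set of $k\times m$ matrices is *universal* if it contains a dual solution of every problem in $\mathcal P$. A matrix $M$ is a *universal multiplier* if $\{M\}$ is universal.

We solve condition (iii) of Theorem 1 for the weights rather than for the multiplier. Finding weights by a fixed point argument goes back to Negishi [14].

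**PROPOSITION 2.** *Assume* (P1) *and* (P2), *and let $\Xi(\varphi)\subset rB$ for all $\varphi\in\Delta$. If $\Gamma\subset\mathbb R^m$ is compact and convex and $rB\subset M^T\Delta+\Gamma$, then $M+e\gamma^T$ is a dual solution for some $\gamma\in\Gamma$.*

*Proof.* On $\Delta\times\Gamma\times rB$, consider the map
$$(\varphi,\gamma,\xi)\longmapsto\{(\varphi',\gamma')\in\Delta\times\Gamma:M^T\varphi'+\gamma'=\xi\}\times\Xi(\varphi).$$
It has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, at which $(M+e\gamma^T)^T\varphi=\xi\in\Xi(\varphi)$. Apply Theorem 1. ∎

**THEOREM 2 (Universal Multiplier Theorem).**

(i) *A matrix $M$ is a universal multiplier if and only if $B\subset M^T\Delta$. Such matrices exist if and only if $k\ge m+1$.*

(ii) *The least Hausdorff dimension of a universal set is $(m-k+1)^+$.*

*Proof.* For $|\xi_0|<1$, take
$$X=B,\qquad H(x)=x,\qquad F(x)=(1-|\xi_0|-\xi_0\cdot x)^+e.$$
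This problem belongs to $\mathcal P$, and $\Xi(\varphi)=\{\xi_0\}$ for all $\varphi$. By Theorem 1, every universal set $\mathcal M$ satisfies
$$\operatorname{int}B\subset\{M^T\varphi:M\in\mathcal M,\ \varphi\in\Delta\}.\tag{4}$$

(i) Necessity follows from (4), because $M^T\Delta$ is closed. Sufficiency follows from (2) and Proposition 2 with $\Gamma=\{0\}$. The convex hull of $k$ points can contain $B$ exactly when $k\ge m+1$.

(ii) The map $(M,\varphi)\mapsto M^T\varphi$ is locally Lipschitz, so (4) gives $m\le\dim_H\mathcal M+k-1$. For $k>m$, part (i) supplies a universal singleton. For $k\le m$, choose a subspace $E\subset\mathbb R^m$ of dimension $k-1$, and a matrix $M$ such that $M^T\Delta\supset B\cap E$. By Proposition 2, the set $\{M+e\gamma^T:\gamma\in B\cap E^\perp\}$ is universal. Its dimension is $m-k+1$. ∎

For example, the matrix
$$M_0=\begin{pmatrix}-1&-1\\3&-1\\-1&3\end{pmatrix}\tag{5}$$
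solves the dual of every problem in $\mathcal P$ with $k=3$ and $m=2$.

**COROLLARY 1.** *For any problem satisfying* (P1) *and* (P2), *the proportion by volume of dual solutions among the matrices of Frobenius norm at most $t$ tends, as $t\to\infty$, to*
$$2^{1-k}\sum_{j=m}^{k-1}\binom{k-1}{j}.$$

*Proof.* The set of dual solutions is closed, by Theorem 1(iii). If $0\in\operatorname{int}M^T\Delta$, then $tM$ is a dual solution for all large $t$, by Proposition 2. If $0\notin M^T\Delta$, then $tM$ is not a dual solution for large $t$, because $\Xi$ is bounded. The remaining matrices have $\min\{k,m\}$ linearly dependent rows, so they form a null set.

By dominated convergence and invariance under scaling, the limit is the probability that $0\in M^T\Delta$ for a standard Gaussian matrix. Wendel's theorem [16] states that the convex hull of $k$ independent standard Gaussian points of $\mathbb R^m$ misses $0$ with probability $2^{1-k}\sum_{j=0}^{m-1}\binom{k-1}{j}$. ∎

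Thus, with two objectives and one constraint, asymptotically half of all matrices solve the dual, whatever the data are.

*Remark 2.* If $H$ is single-valued and $F=fe$ for a scalar function $f$, the sufficiency in Theorem 2(i) is the classical exactness of the penalty function $f(x)+\max_i(MH(x))_i$; see [8]. For general objectives, the next section shows that finding a partner is at least as hard as finding a Brouwer fixed point.

*Remark 3.* Universal multipliers also exist for Pareto efficiency. If $B\subset\operatorname{int}M^T\Delta$, the proof of Proposition 2 works with $(1-t)\Delta+te/k$ in place of $\Delta$, for small $t>0$. The resulting weights are positive, so the partner is Pareto minimal in $L(X,M)$. By (1), $M$ then also solves the dual defined with Pareto minima and maxima.

## 5. LOWER BOUNDS FOR CONVERSE DUALITY

An algorithm receives $\varepsilon\in(0,1/2)$ and a dual solution $M$ of an unknown problem in $\mathcal P$. It must output an $\varepsilon$-partner of $M$. It may make two kinds of oracle calls.

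- A *Lagrangian call* at $(\varphi,\xi)\in\Delta\times\mathbb R^m$ returns a point of $A$ attaining $d(\varphi,\xi)$.
- A *primal call* at $\varphi\in\Delta$ returns a point $y\in F(S)$ attaining $p(\varphi)$, together with some $\xi\in\Xi(\varphi)$.

The algorithm may be randomized, but its output must be correct for every valid oracle. Its *cost* is the worst-case expected number of calls. Other computations are free. Asymptotic notation refers to $\varepsilon\to0$ with $k,m,\rho$ fixed.

One primal call produces a dual solution $e\xi^T$ together with its partner $y$. If $k=1$, this $y$ is a partner of every dual solution. For $k\ge2$ the situation is different, because $\Xi$ can be prescribed almost arbitrarily without changing the efficient frontier.

**PROPOSITION 3 (Realization).** *Let $\kappa\ge1$. Let $g:\mathbb R^k\to\mathbb R^m$ be a $C^2$ map with $|g|\le1/2$ whose first and second derivatives have operator norms at most $\kappa$. There is a problem in $\mathcal P$, with $X$ convex and $F,H$ single-valued and linear, such that:*

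(i) *$\Xi(\varphi)=\{g(\varphi)\}$ and $p(\varphi)=\frac14-\frac1{40}|\varphi|^2$. In particular, $F(S)+C$ does not depend on $g$.*

(ii) *Any call with weights $\varphi$ can be answered from $g(\varphi)$ and $Dg(\varphi)$.*

(iii) *Let $v$ be an $\varepsilon$-partner of a matrix $M$, and let $\varphi_v$ minimize $\varphi\cdot v-p(\varphi)$ on $\Delta$. Then some $\varphi\in\Delta$ satisfies*
$$|\varphi-\varphi_v|^2\le40\varepsilon,\qquad|M^T\varphi-g(\varphi)|\le20\kappa\varepsilon.\tag{6}$$

*Proof.* For $a\in B$, the function $c_a(\varphi)=\frac\kappa2|\varphi|^2+a\cdot g(\varphi)$ is convex. For $u\in\Delta$, put
$$t(u,a)=\nabla c_a(u)+\big(c_a(u)-u\cdot\nabla c_a(u)\big)e.$$
For $\varphi\in\Delta$ we have $\varphi\cdot t(u,a)\le c_a(\varphi)$, with equality when $u=\varphi$. Since $|\nabla c_a|\le2\kappa$ and $|c_a|\le\kappa$ on $\Delta$, we also have $|t(u,a)|_\infty\le5\kappa$.

Set $\eta=1/(20\kappa)$. Let $X=A$ be the convex hull of the points
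$$\Big(\big(\tfrac14+\tfrac12|b|\big)e-\eta\,t(u,a),\ \ \eta a+b\Big),\qquad u\in\Delta,\quad a,b\in B,$$
and let $F,H$ be the two coordinate projections. Then $A$ is compact and convex, $F(X)\subset[0,1]^k$, and $B\subset H(X)\subset2B$. Minimizing over $b$, $u$, and $a$ in turn gives
$$d(\varphi,\xi)=\tfrac14-\tfrac1{40}|\varphi|^2-\eta|\xi-g(\varphi)|-\big(|\xi|-\tfrac12\big)^+.\tag{7}$$
Since $p(\varphi)=\max_\xi d(\varphi,\xi)$, and $p$ determines the closed convex set $F(S)+C$, assertion (i) follows.

The minimum in (7) is attained at $u=\varphi$, with $a$ determined by $g(\varphi)-\xi$ and $b$ determined by $\xi$. A primal call is answered by the point with $(u,a,b)=(\varphi,0,0)$ and the multiplier $g(\varphi)$. This proves (ii).

The quadratic $r(\varphi)=\varphi\cdot v-p(\varphi)$ is nonnegative on $\Delta$. Since $\varphi_v$ minimizes it there, $r(\varphi)\ge\frac1{40}|\varphi-\varphi_v|^2$. By (3) and (7), some $\varphi$ satisfies $r(\varphi)+\eta|M^T\varphi-g(\varphi)|\le\varepsilon$. This gives (6). ∎

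**THEOREM 3 (Lower Bound for Arbitrary Dual Solutions).** *Let $k\ge2$ and $m\ge1$. On $\mathcal P$, finding an $\varepsilon$-partner of a given dual solution costs $\Omega(\varepsilon^{-(k-1)/2})$ calls. This holds even if that solution is $M=0$ and $F(S)+C$ is known in advance.*

*Proof.* Fix a smooth function $\beta:\mathbb R^k\to[0,1]$ that vanishes outside the open unit ball and has $\beta(0)=1$. For small $\delta>0$, choose $N=\Omega(\delta^{1-k})$ points $\varphi_i\in\Delta$ at mutual distances at least $4\delta$. Apply Proposition 3 to
$$g_i(\varphi)=\delta^2\Big(1-\beta\big((\varphi-\varphi_i)/\delta\big)\Big)e_1,\qquad 1\le i\le N.$$
One constant $\kappa$ serves for all $i$ and all small $\delta$. Since $g_i(\varphi_i)=0$, Theorem 1 shows that $M=0$ is a dual solution of each of these problems.

Take $\delta^2=40\kappa\varepsilon$, and let $v$ be an $\varepsilon$-partner of $0$ in the $i$th problem. By (6), some $\varphi$ satisfies $|\varphi-\varphi_v|\le\delta$ and $|g_i(\varphi)|\le\delta^2/2$. The latter inequality forces $|\varphi-\varphi_i|<\delta$. Hence $|\varphi_v-\varphi_i|<2\delta$, so $v$ determines $i$.

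By Proposition 3(ii), a call with weights $\varphi$ receives the answer belonging to the constant map $\delta^2e_1$, unless $|\varphi-\varphi_i|<\delta$. For each call, this exception occurs for at most one $i$. Fix the random choices of the algorithm, and follow its run on the answers belonging to the constant map. Its first $n$ calls are exceptional for at most $n$ indices, and on all other problems the run is identical up to that point. So it can finish correctly within $n$ calls for at most $n+1$ indices. For uniformly random $i$, the expected number of calls is therefore at least $(N-1)/2$. ∎

For universal multipliers we use the following result. Let $\Lambda_n=\{1,\dots,n\}^m$. A *discrete Brouwer function* is a map $f:\Lambda_n\to\{0,\pm e_1,\dots,\pm e_m\}$ such that $z+f(z)\in\Lambda_n$ for all $z$, and $|f(z)-f(z')|_\infty\le1$ whenever $|z-z'|_\infty\le1$. Every such function has a zero. Chen and Teng [4, Theorem 2.2] proved that, for fixed $m\ge2$, a randomized algorithm that finds a zero needs $\Omega(n^{m-1})$ expected evaluations of $f$ in the worst case.

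**THEOREM 4 (Lower Bound for Universal Multipliers).** *Let $k>m\ge2$, and fix any universal multiplier $M$. On $\mathcal P$, finding an $\varepsilon$-partner of $M$ costs $\Omega(\varepsilon^{-(m-1)/2})$ calls, even if $F(S)+C$ is known in advance.*

*Proof.* Let $f$ be a discrete Brouwer function, and let $\pi:\mathbb Z^m\to\Lambda_n$ be the nearest point map. Fix a smooth $\theta:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\theta(t-j)=1$. Put
$$\omega(x)=\sum_{z\in\mathbb Z^m}f(\pi z)\prod_{i=1}^m\theta(x_i-z_i).$$
Call $z$ *near* $x$ if $|z-x|_\infty<1$. There are at most $2^m$ such points, and their values determine $\omega(x)$ and $D\omega(x)$. No two of them carry opposite nonzero values. Therefore
$$|\omega(x)|_1=1\quad\text{unless }f(\pi z)=0\text{ for some }z\text{ near }x.\tag{8}$$

Let $r=1/(8\sqrt m)$ and $\delta=r/n$. Fix a smooth odd function $\chi:\mathbb R\to[-2r,2r]$, with bounded first and second derivatives, such that $\chi(t)=t$ on $[0,r]$ and $\chi(t)\le t$ for $t\ge0$. Define
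$$\gamma(u)=\big(\chi(u_1),\dots,\chi(u_m)\big)+\delta^2\omega(u/\delta),\qquad g(\varphi)=\gamma(M^T\varphi).$$
Then $|g|\le1/2$, and Proposition 3 applies with $\kappa$ independent of $n$ and $f$. Each call to the resulting problem can be simulated by at most $2^m$ evaluations of $f$.

We claim that
$$|\gamma(u)-u|_1\ge\delta^2|\omega(u/\delta)|_1\qquad\text{for all }u\in\mathbb R^m.\tag{9}$$
If $|u_i|\le r$, then $\gamma_i(u)-u_i=\delta^2\omega_i(u/\delta)$. If $u_i>r$, every $z$ near $u/\delta$ has $(\pi z)_i=n$, and so $f_i(\pi z)\le0$. Then $\omega_i(u/\delta)$ and $\chi(u_i)-u_i$ are both nonpositive. If $u_i<-r$, both are nonnegative for the same reason. This proves (9).

Let $n$ be the largest integer with $\delta^2\ge40\kappa\sqrt m\,\varepsilon$, so that $n=\Theta(\varepsilon^{-1/2})$. Given an $\varepsilon$-partner $v$, take $\varphi$ as in (6), and put $u=M^T\varphi$. Then $|\varphi-\varphi_v|\le\delta$ and $|\gamma(u)-u|_1\le\delta^2/2$. By (8) and (9), $f(\pi z)=0$ for some $z$ near $u/\delta$. This point satisfies
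$$|z-M^T\varphi_v/\delta|_\infty\le1+\|M\|.$$
Since $\varphi_v$ is computed from $v$ alone, $O(1)$ further evaluations locate a zero of $f$. The theorem of Chen and Teng completes the proof. ∎

The difficulty persists when the data are given explicitly. Consider circuits with rational constants whose gates are maxima, sums, and multiplications by rational constants. Mehta [13, Theorem 14] proved that it is PPAD-hard to find an exact fixed point of a map $[0,1]^2\to[0,1]^2$ given by such a circuit. The idea of representing the circuit by a parametric linear program is also used in [13].

**THEOREM 5 (Hardness for Linear Problems).** *Let $k=3$ and $m=2$. Consider problems in $\mathcal P$ in which $X$ is a polytope given by rational linear inequalities and $F,H$ are rational affine maps. Computing a rational partner of the fixed matrix $M_0$ in* (5) *is PPAD-hard.*

*Proof.* Let $f:[0,1]^2\to[0,1]^2$ be given by a circuit as above, and let $\pi$ now be the nearest point map onto $[0,1]^2$. The map
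$$g(\varphi)=\tfrac14f\big(\pi(4M_0^T\varphi)\big)$$
is given by a circuit of the same kind.

Call a circuit *monotone* if its leaves are affine functions of the variables and its gates are sums, maxima, and multiplications by nonnegative constants. Each gate of the circuit for $g$ can be represented as a difference of two gates of one monotone circuit of linear size. Indeed, a change of sign exchanges the two terms, and
$$\max\{a-b,a'-b'\}=\max\{a+b',a'+b\}-(b+b').$$
Write $g_i=a_i-b_i$ in this way. Then
$$\sigma(\varphi,\xi):=\sum_{i=1}^2\big(2\max\{a_i,b_i+\xi_i\}-\xi_i\big)=\sum_{i=1}^2\big(a_i+b_i+|g_i-\xi_i|\big)\tag{10}$$
is computed by a monotone circuit. Here $a_i,b_i,g_i$ depend only on $\varphi$.

Give each node of this circuit a variable, and require it to be at least the expression defining the node, with two inequalities for a maximum. By monotonicity, the least feasible value of the output variable is $\sigma(\varphi,\xi)$. The parameters occur only on the right-hand sides, and constants are linear on $\Delta$ because $\varphi\cdot e=1$. Linear programming duality gives rational matrices $U,V$ and a polyhedron $\Pi$, all of polynomial size, with
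$$\sigma(\varphi,\xi)=\max_{x\in\Pi}(\varphi\cdot Ux+\xi\cdot Vx),\qquad(\varphi,\xi)\in\Delta\times\mathbb R^2.$$

The dual variables are nonnegative. Their sum at any node equals a nonnegative combination of those at later nodes, plus $1$ at the output. Hence $\Pi$ is bounded, by backward induction. Also $0\in V\Pi$. Otherwise separation would make $\sigma(\varphi,\cdot)$ unbounded below, contrary to (10).

By linear programming, find a rational $\eta>0$ with $\eta|Ux|_\infty\le1/4$ and $\eta|Vx|_\infty\le1/4$ on $\Pi$. Define
$$X=\{(x,s,t):x\in\Pi,\ |s_i|\le t_i\le1,\ i=1,2\},$$
$$F(x,s,t)=\tfrac14(1+t_1+t_2)e-\eta Ux,\qquad H(x,s,t)=s-\eta Vx.$$
Then $F(X)\subset[0,1]^3$ and $B\subset H(X)\subset2B$, so this problem belongs to $\mathcal P$. Moreover,
$$d(\varphi,\xi)=\tfrac14-\eta\,\sigma(\varphi,\xi)-\sum_{i=1}^2\big(|\xi_i|-\tfrac14\big)^+.$$
Since $g(\varphi)\in[0,1/4]^2$, equation (10) yields $\Xi(\varphi)=\{g(\varphi)\}$.

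Given a rational partner $v$, finding $\varphi\in\Delta$ with $\varphi\cdot v\le d(\varphi,M_0^T\varphi)$ is a linear feasibility problem of polynomial size. It is solvable by (3). Every solution satisfies $M_0^T\varphi\in\Xi(\varphi)$. Thus $u=4M_0^T\varphi$ satisfies $u=f(\pi u)\in[0,1]^2$, and $u$ is a fixed point of $f$. ∎

## 6. SHARPNESS

We now show that the exponents in Theorems 3 and 4 are exact. The following proposition is an oracle form of Dudley's approximation of convex sets [6]; compare also [1]. We include a proof because every call has to be counted.

**PROPOSITION 4.** *Let $K\subset\mathbb R^N$ be compact, with $|a|\le\lambda$ on $K$, and let $q(u)=\min_{a\in K}a\cdot u$. Suppose that a call at $u$ returns a minimizer. Let $P$ be a compact convex set of dimension at most $n$ and diameter at most $s$. Then $O_n(1+(\lambda s/\varepsilon)^{n/2})$ calls at points of $P$ suffice to obtain a set $K_0\subset K$ with*
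$$\min_{a\in K_0}a\cdot u\le q(u)+\varepsilon\qquad\text{for all }u\in P.$$

*Proof.* We may assume $\lambda s>0$. Work in the affine hull of $P$, and rescale. Then $P$ lies in the unit ball, $f=-q$ is a maximum of affine functions with gradients of norm at most $1$, and the required accuracy is $2\tau$, where $\tau=\varepsilon/(2\lambda s)$. Let $\hat f\le f$ denote the maximum of the affine functions returned so far, starting with one arbitrary call.

Take a $\sqrt\tau$-net of the ball of radius $2$, with $O_n(1+\tau^{-n/2})$ points. For each point $z$ of the net, repeat the following step. Minimize $\hat f(u)+\frac12|u-z|^2$ over $P$, and make a call at the minimizer $u$. Pass to the next $z$ when $f(u)\le\hat f(u)+\tau$, where $\hat f$ is taken before that call. At this moment the optimality of $u$ gives
$$\hat f(u')\ge f(u)-\tau+(z-u)\cdot(u'-u)\qquad\text{for all }u'\in P.\tag{11}$$
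Later calls preserve (11).

Given $u'\in P$, let $g'$ be the gradient of an affine function active at $u'$. Choose $z$ in the net with $|u'+g'-z|\le\sqrt\tau$, and take the corresponding $u$. Since $f(u')\le f(u)+g'\cdot(u'-u)$, inequality (11) gives
$$f(u')-\hat f(u')\le\tau+(u'+g'-z)\cdot(u'-u)-|u'-u|^2\le\tfrac54\tau.$$

It remains to count the calls after which $z$ is kept. Let $u_i$ be their locations and $g_i$ the returned gradients. For $i<j$,
$$f(u_j)>f(u_i)+g_i\cdot(u_j-u_i)+\tau,\qquad f(u_i)\ge f(u_j)+g_j\cdot(u_i-u_j).$$
Hence $(g_j-g_i)\cdot(u_j-u_i)>\tau$, and so $|(u_j+g_j)-(u_i+g_i)|>2\sqrt\tau$. The points $u_i+g_i$ lie in the ball of radius $2$. Their number is therefore $O_n(1+\tau^{-n/2})$. ∎

Part (ii) of the next theorem combines this approximation with bisection guided by a topological degree, a standard method for fixed points [3, 9].

**THEOREM 6 (Matching Upper Bounds).** *For problems in $\mathcal P$, there are deterministic algorithms that find an $\varepsilon$-partner*

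(i) *of any given dual solution $M$ with $O(\varepsilon^{-(k-1)/2})$ calls, uniformly in $M$;*

(ii) *of any fixed universal multiplier $M$ with $O(\varepsilon^{-(m-1)/2})$ calls if $m\ge2$, and with $O(\log(1/\varepsilon))$ calls if $m=1$.*

*Proof.* (i) The compact convex set
$$P=\{(\varphi,M^T\varphi):\varphi\in\Delta,\ |M^T\varphi|\le1\}$$
has dimension at most $k-1$ and diameter at most $\sqrt6$. By Theorem 1 and (2), it contains a point at which $d=p$.

Apply Proposition 4 to $A$ on $P$ with Lagrangian calls, and to $F(S)$ on $\Delta$ with primal calls. We obtain approximations
$$d\le\hat d\le d+\varepsilon/2\ \text{ on }P,\qquad p\le\hat p\le p+\varepsilon/2\ \text{ on }\Delta.$$
Choose $(\varphi,\xi)\in P$ minimizing $\hat p(\varphi)-\hat d(\varphi,\xi)$. The minimum is at most $\varepsilon/2$. A returned point $y\in F(S)$ with $\varphi\cdot y=\hat p(\varphi)$ then satisfies (3).

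(ii) The polytope $Q=M^T\Delta$ contains $B$. Triangulate it using rows of $M$ as vertices. Barycentric coordinates define a continuous map $\psi:Q\to\Delta$, affine on each simplex, with $M^T\psi(u)=u$. For $\tau\in(0,1/2)$, put
$$J(u)=\big(\psi(u),(1+3\tau)u\big),\qquad q(u)=d(J(u)).$$
Then $|q(u)-d(\psi(u),u)|\le3\tau\rho|u|$. By (P1) and (3), it suffices to find $u\in Q$ and $(y,0)\in\operatorname{conv}A$ with
$$(y,0)\cdot J(u)\le q(u)+O(\tau),\tag{12}$$
and to take $\tau$ to be a small constant multiple of $\varepsilon$.

Let $K_0$ be the set of points returned so far, and put $\hat q(u)=\min_{a\in K_0}a\cdot J(u)\ge q(u)$. To *explore* a polytope $E$ contained in one simplex means to apply Proposition 4 on $J(E)$, so that $\hat q\le q+\tau$ on $E$ from then on.

Let $(y(u),w(u))$ be the average of the points $a\in K_0$ with weights proportional to $(\hat q(u)+\tau-a\cdot J(u))^+$. This is a known continuous map on $Q$, and
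$$(y(u),w(u))\cdot J(u)\le\hat q(u)+\tau.\tag{13}$$

After each exploration, stop if there are an explored point $u$ and a point $(y,0)\in\operatorname{conv}K_0$ such that
$$(y,0)\cdot J(u)\le\hat q(u)+2\tau.$$
In that case (12) holds. As long as we have not stopped, $w$ has no zero at an explored point.

Furthermore, every average formed since $u$ was explored has scalar product with $J(u)$ at most $q(u)+2\tau\le\hat q(u)+2\tau$. Hence, as long as we have not stopped, the segment between such an earlier value of $w(u)$ and its present value misses $0$. It follows that, once the boundary of an $m$-dimensional polytope $P\subset Q$ has been explored, the Brouwer degree $\deg(w,\operatorname{int}P,0)$ is defined and is unchanged by later calls.

First explore the facets of all simplices of the triangulation. For $u\in\partial Q$ we have $|u|\ge1$. By (2), (13), and $y(u)\in C$,
$$(1+3\tau)\,u\cdot w(u)\le q(u)+2\tau\le1-(1+3\tau)|u|+2\tau<0.$$
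Thus $w$ has degree $(-1)^m$ on $Q$. By additivity, it has nonzero degree on some simplex $\Sigma$.

Enclose $\Sigma$ in a cube, and divide the cube into $2^m$ equal subcubes. Explore the facets of their $m$-dimensional intersections with $\Sigma$. By additivity, one of these intersections has nonzero degree. Keep its subcube and repeat, until the retained intersection $P$ has diameter at most $\tau$.

Since the degree on $P$ is nonzero, $w(u)=0$ for some $u\in P$. The functions $q$ and $\hat q$ are Lipschitz on $\Sigma$ with constant $O(1)$, and $\partial P$ is explored. Therefore $\hat q(u)\le q(u)+O(\tau)$, and (13) gives (12).

There are $O(\log(1/\tau))$ stages. Stage $j$ explores $O(1)$ polytopes of dimension $m-1$ and diameter $O(2^{-j})$. By Proposition 4, it uses $O(1+(2^{-j}/\tau)^{(m-1)/2})$ calls. Summing over the stages proves (ii). ∎
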